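# Eigenvalue spectra and stability of growing directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a large, randomly coupled system is usually predicted from the degree distribution of its network. We solve this problem for networks of $N$ nodes grown by linear preferential attachment, with any degree exponent $\tau>2$, or by uniform attachment. The weights are independent and centred, with at most exponential tails, and the mean degree grows faster than every power of $\ln N$. For one-way links, and for two-way links when the hubs are not too large, we prove a closed equation for the leading eigenvalue. Suppose also that the mean degree is $o(N)$. Then, for $\tau>3$, the squared leading eigenvalue tends to $\sigma^2(1+4s^2)$, where $\sigma$ is the interaction strength and $s^2$ the degree heterogeneity, and the mean variance of noise-driven fluctuations stays bounded up to the instability. The known law $\sigma^2(1+s^2)$ holds only at the Barabási–Albert exponent $\tau=3$. For weights with a bounded density we also obtain the limiting eigenvalue distribution. This proves Baron's formula for the Barabási–Albert network. For $\tau>3$ it shows that the fraction of eigenvalues within $\epsilon$ of the spectral edge vanishes like $\exp(-\mathrm{const}/\sqrt\epsilon)$.

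## I. INTRODUCTION

Since the work of May [1], the stability of ecosystems, neural circuits and other large systems has been studied by taking the Jacobian at a fixed point to be a random matrix. Its leading eigenvalue gives the point of instability. The spectrum near that eigenvalue determines how the system behaves as this point is approached.

Such systems interact through networks. Baron [2] calculated the spectrum of a well-connected directed network from its degree distribution, neglecting correlations between degrees. For uncorrelated weights he found a disc of squared radius $\sigma^2(1+s^2)$, and he gave an explicit density for the Barabási–Albert network. Related results appear in Refs. [3, 4].

The rigorous theory starts from the matrix of variances. When all variances are of order $1/N$, the limiting density and the spectral radius are known, and the density jumps to zero at the edge [5, 6]. More general profiles admit upper bounds on the spectral radius [7]. Han and Song [8] recently reduced the limiting density for a general profile to the evaluation of a permanent. Their theorem does not locate the extreme eigenvalues.

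The standard explanation of degree heterogeneity, however, is that networks grow [9], and growth correlates the degrees. These correlations are known to produce a percolation transition of infinite order [10–12]. Spectra of undirected grown networks have been studied (see Ref. [13] for the dense case). We know of no corresponding solution for directed ones.

Here we give that solution for well-connected networks with independent centred weights. We find the leading eigenvalue, the limiting distribution and the size of the fluctuations. The Barabási–Albert network turns out to be the only member of the family whose leading eigenvalue is given by the uncorrelated theory. For larger degree exponents, the instability is displaced and is of a different kind.

Section II defines the ensemble and the assumptions, and Section III outlines the method. Section IV states the general results. Section V compares them with the known laws, and Section VI treats the Barabási–Albert network. Section VII concerns stability, and Section VIII lists what remains open. The proofs are in the Supplemental Material.

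## II. RANDOM MATRIX ENSEMBLE

### A. Growing network

Fix $\alpha\in(-1,\infty]$ and let $m=m(N)$ be an integer. We begin with the complete graph on $n_0=2m+1$ nodes, called the seed. Each later node $n\le N$ makes $m$ links, one after another. A link goes to $j<n$ with probability proportional to $k_j+\alpha m$, where $k_j$ is the current degree. Repeated links are allowed, and $\alpha=\infty$ means uniform attachment.

The mean degree is $p=2m$ and the degree exponent is $\tau=3+\alpha$. We write

$$
\chi=\frac1{\tau-1},\qquad \beta=\frac12-\chi,\qquad L=\ln\frac N{n_0},\qquad s^2=\frac1N\sum_i\frac{(k_i-p)^2}{p^2}.
$$

### B. Weights and assumptions

Let $\xi$ be real, with mean zero, variance one and $\mathbb E|\xi|^h\le(Ch)^h$ for all $h\ge1$. The matrix $A=(a_{ij})$ is a sum of independent contributions from the links. We consider two ensembles.

- **One-way links.** A link between $i$ and $j$ adds $\sigma\sqrt{2/p}\,\xi$ to either $a_{ij}$ or $a_{ji}$, chosen by a fair coin.
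- **Two-way links.** It adds independent copies of $\sigma\xi/\sqrt p$ to both.

Both have the weight statistics of Ref. [2] with $\mu=\Gamma=0$. We use the following assumptions.

**(H1)** $m$ grows faster than every power of $\ln N$, and $L\ge1$.

**(H2)** If the links are two-way, then $m\,(N/m)^{-\min(\chi,1-\chi)}$ grows faster than every power of $\ln N$.

Condition (H2) is empty for one-way links. For two-way links it suppresses eigenvalues created by a single hub and its neighbours, of the kind discussed in Ref. [14]. For example, $m\ge N^{1/3+\epsilon}$ suffices for every $\tau$.

## III. CALCULATING THE EIGENVALUE SPECTRUM

Label node $i$ by its relative birth time $x=i/N$. The Pólya urn description of preferential attachment [15] shows that, outside the seed, the variance of $a_{ij}$ is close to $\mathcal K(x,x')/N$, where

$$
\mathcal K(x,x')=\frac{\sigma^2(1-\chi)}2\,\min(x,x')^{-\chi}\max(x,x')^{\chi-1}. \tag{1}
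$$

An uncorrelated network has a kernel of rank one. The kernel (1) has rank one only when $\tau=3$.

In the variable $\ln x$, it acts as convolution with $\tfrac12\sigma^2(1-\chi)e^{-\beta|t|}$ on a half-line. Its norm on $L^2(0,1)$ is therefore

$$
R^2=\frac{\sigma^2(1-\chi)}\beta=2\sigma^2\,\frac{\tau-2}{\tau-3}\qquad(\tau>3), \tag{2}
$$and we put $R=\infty$ for $\tau\le3$. No eigenfunction attains this norm, which is the source of the new behaviour at the edge.

We bound the leading eigenvalue from above by the moment method [16]. The lower bound is more delicate, because the eigenvalues concerned form a vanishing fraction of the spectrum. We show that traces of powers of $A$ remain Gaussian for powers as large as any power of $\ln N$ (fixed powers of a matrix with identically distributed entries are treated in Ref. [17]). It follows that $\operatorname{tr}e^{tA}$ cannot be small, and this forces an eigenvalue far to the right. For the density, we evaluate the permanent in the criterion of Ref. [8].

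## IV. GENERAL RESULTS

### A. Leading eigenvalue

Let $\lambda_{\rm Re}$ and $\lambda_{\rm abs}$ be the largest real part and the largest modulus of the eigenvalues of $A$.

**Theorem 1.** *Assume (H1) and (H2). Let $\nu$ be the smallest root in $(0,1)$ of*

$$
\omega\cot(\omega L)=\frac{(1-\chi)\nu}2-\beta+\frac{\nu^2}{4(1-\nu)},\qquad \omega^2=\beta\,[(1-\chi)\nu-\beta]. \tag{3}
$$

*For every $D$, with probability tending to one, both $\lambda_{\rm Re}$ and $\lambda_{\rm abs}$ equal*

$$
\frac{\sigma}{\sqrt\nu}\,\bigl[1+O(\ln^{-D}N)\bigr].
$$

In Eq. (3), $\omega$ may be imaginary, and the left side means $1/L$ when $\omega=0$. The theorem includes dense networks, for which $L$ stays bounded.

### B. Bulk region of the eigenvalue spectrum

**Theorem 2.** *Assume (H1), that $m=o(N)$, and that $\xi$ has a bounded density. For $0<r<R$, the equation*

$$
\varphi(x)=\int_0^1\mathcal K(x,x')\,\frac{\varphi(x')}{r^2+\varphi(x')^2}\,dx' \tag{4}
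$$

*has exactly one positive solution. In both ensembles, the empirical eigenvalue distribution converges weakly in probability to a rotation-invariant law. Its mass outside radius $r$ is*

$$
\mathcal N(r)=\int_0^1\frac{\varphi(x)^2}{r^2+\varphi(x)^2}\,dx \tag{5}
$$

*for $r<R$, and zero for $r\ge R$.*

## V. CORRECTIONS TO KNOWN RESULTS DUE TO NETWORK GROWTH

### A. Modified circular law

**Corollary 3.** *Assume (H1), (H2) and $m=o(N)$. Let $\lambda$ be either $\lambda_{\rm Re}$ or $\lambda_{\rm abs}$. The following hold in probability.*

*(a) If $\tau>3$, then $\sigma^2(1+4s^2)\to R^2$ and*

$$
\lambda=R\left[1-\frac{\pi^2}{2\beta^2L^2}+O(L^{-3})\right]. \tag{6}
$$

*(b) If $\tau=3$, then $\lambda^2\sim\sigma^2(1+L/4)\sim\sigma^2(1+s^2)$.*

*(c) If $2<\tau<3$, then $s^2\asymp e^{2|\beta|L}$ and*

$$
\lambda^2\sim\frac{\sigma^2}{2(3-\tau)}\,e^{|\beta|L}. \tag{7}
$$

For $\tau>3$, heterogeneity produced by growth thus counts four times as much as in the law $\sigma^2(1+s^2)$ of Ref. [2]. The slow $L^{-2}$ convergence has the form found by Brunet and Derrida for fronts with a cutoff [18]. For $\tau<3$ the correction has the opposite sign, since $\lambda^2$ is of order $s$ and not $s^2$.

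### B. Edge of the bulk region

**Theorem 4.** *Let $\tau>3$ and put $\omega=\beta\sqrt{R^2/r^2-1}$. As $r\uparrow R$, the limiting law in Theorem 2 satisfies*

$$
\mathcal N(r)\asymp\omega^{-3}e^{-\pi/\omega}. \tag{8}
$$

When the density jumps at the edge, $\mathcal N(r)$ is of order $R-r$. Here it vanishes faster than every power of $R-r$. This is a spectral counterpart of the percolation transition of Refs. [10, 11].

## VI. BARABÁSI–ALBERT NETWORKS

For $\tau=3$ the kernel is $\sigma^2/(4\sqrt{xx'})$, so $\varphi(x)=\phi/\sqrt x$ for a constant $\phi$. Equation (4) becomes $4r^2/\sigma^2=\ln(1+r^2/\phi^2)$, and Eq. (5) gives

$$
\mathcal N(r)=\frac{4r^2/\sigma^2}{e^{4r^2/\sigma^2}-1}.
$$

The density $-\mathcal N'(r)/(2\pi r)$ is exactly the one derived by the replica method in Section VI of Ref. [2]. Under its assumptions, Theorem 2 proves that formula for the grown network itself.

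Equation (3) is also explicit here. It gives $1/\nu=1+L/4$ for every $L\ge1$.

## VII. APPLICATIONS: THE EFFECT OF NETWORK GROWTH ON STABILITY

Consider a linearised system driven by independent white noises,

$$
dX=(-X+AX)\,dt+dW .
$$

It is stable when $\lambda_{\rm Re}<1$. Let $V_N$ be its stationary variance, averaged over the nodes. For homogeneous interactions the limit is $\tfrac12(1-\sigma^2)^{-1/2}$, which diverges at the instability. Such growth of fluctuations is widely used as an early warning signal [19].

**Theorem 5.** *Assume (H1), (H2), $m=o(N)$, $\tau>3$ and $R<1$. Then, in probability,*

$$
V_N\to\frac1{2\pi}\int_{-\infty}^\infty\mathcal X(1+\Omega^2)\,d\Omega,\qquad
\mathcal X(q)=\frac{4(1-\chi)^2}{q\,\bigl(1+2\beta\sqrt{1-R^2/q}\,\bigr)^2}. \tag{9}
$$

*In particular, the limit is at most $2(1-\chi)^2$, however close $R$ is to one.*

Uncoupled nodes have variance $1/2$. A large grown network therefore reaches its instability with at most four times that mean variance. The statement concerns the average, and individual hubs may fluctuate more.

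The onset of instability is equally gradual. By rotation invariance and Eq. (8), the limiting law gives the half-plane $\operatorname{Re}\lambda>1$ the mass

$$
\exp\left[-\frac{\pi+o(1)}{\beta\sqrt{R^2-1}}\right]\qquad(R\downarrow1).
$$

The ordinary circular law gives a mass of order $(R-1)^{3/2}$.

## VIII. OUTLOOK

In the well-connected ensembles studied here, the way a network was built affects both where it loses stability and how it does so.

Our proofs do not cover bounded $m$, where the few oldest nodes may produce outliers of their own. Nor do they cover correlated reciprocal weights or a non-zero mean. For $\tau>3$, the continuous spectrum of $\mathcal K$ suggests that a large mean creates a whole segment of outliers. We have not proved this.

---

# Supplemental Material

## S1. OVERVIEW

Section S2 derives the kernel (1). Sections S3 and S4 prove Theorem 1 and Corollary 3. Section S5 analyses Eq. (4) and proves Theorem 4. Sections S6 and S7 prove Theorems 2 and 5.

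A quantity is *negligible* if it is $O(\ln^{-D}N)$ for every $D$. Constants $c,C>0$ do not depend on $N$. Assumption (H1) is in force throughout.

## S2. THE ANNEALED KERNEL

A link of node $n$ can choose its target by asking in turn whether it is $n-1,n-2,\dots$. For $\alpha<\infty$, the question about $j$ is answered by a Pólya urn that holds the attachment weights of $j$ and of $\{1,\dots,j-1\}$. This urn changes only when that question is asked.

As in Ref. [15], de Finetti's theorem therefore gives independent variables

$$
B_j\sim\begin{cases}\operatorname{Beta}\bigl(w,(j-1)w\bigr),&2\le j\le n_0,\\ \operatorname{Beta}\bigl(w-m,(j-1)w+m\bigr),&j>n_0,\end{cases}\qquad w=(2+\alpha)m,
$$

with $B_1=1$. Given $B$, the links are independent, and a link of $n$ goes to $j$ with probability

$$
\pi_n(j)=B_j\prod_{j<l<n}(1-B_l).
$$

All the shape parameters are at least $cm$. By concentration of Gamma variables, with probability tending to one, $B_j=(1-\chi)/j$ for all $j>n_0$, up to a relative error $O(\sqrt{\ln N/m})$. The Dirichlet vector $(\pi_{n_0+1}(j))_{j\le n_0}$ equals $1/n_0$ with the same accuracy. Hence, up to a uniformly negligible relative error,

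$$
\pi_n(j)=\begin{cases}n_0^{-\chi}\,n^{\chi-1},&j\le n_0,\\ (1-\chi)\,j^{-\chi}n^{\chi-1},&j>n_0.\end{cases}
$$

For $\alpha=\infty$ this is immediate. **From now on we condition on such a $B$.**

Let $K_{ij}$ be $\sigma^2/p$ times the expected number of links between $i$ and $j$. This is the variance of $a_{ij}$. Put $x_0=e^{-L}$, and let $\mathcal K_L=P_L\mathcal KP_L$, where $P_L$ replaces a function on $(0,x_0]$ by its average there. The average of $\mathcal K$ over $(0,x_0]^2$ is $\sigma^2/x_0$, which matches the seed. Thus

$$
K_{ij}=\frac{1+\text{negligible}}N\,\mathcal K_L(x,x')\qquad(i\ne j), \tag{S1}
$$

uniformly for $x\in(\frac{i-1}N,\frac iN]$ and $x'\in(\frac{j-1}N,\frac jN]$. Also $K_{ii}=0$ and $K_{ij}\le C/m$.

Write $\Lambda=\|K\|$. The mean row sum of $K$ is $\sigma^2$, so $\Lambda\ge\sigma^2$. Testing on the seed and on the youngest half of the nodes gives $\Lambda\ge ce^{-\beta L}$. Norms of non-negative kernels are monotone, so Eq. (S1) gives

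$$
\Lambda=(1+\text{negligible})\,\|\mathcal K_L\|. \tag{S2}
$$

With $\bar\imath=\max(i,n_0)$, we also have

$$
\hat K_{ij}:=\frac{K_{ij}}\Lambda\le\frac C{\sqrt{\bar\imath\,\bar\jmath}},\qquad \kappa:=\max_i\sum_jK_{ij}\le CLe^{\chi L}. \tag{S3}
$$

For two-way links, (H2) therefore makes $\kappa/(p\Lambda^2)$ negligible.

Let $J$ be the matrix with all entries $1/N$. Both $\hat K$ and $J$ have norm one. By Eq. (S3), their entries and squared row norms are at most $\delta:=C\ln N/m$. Their squared Hilbert–Schmidt norms are at most $C\ln^2N$. So every non-empty product $Q$ of these two matrices satisfies

$$
0\le Q_{ij}\le\delta,\qquad \operatorname{tr}Q\le C\ln^2N. \tag{S4}
$$

## S3. TRACES OF HIGH POWERS

Put

$$
M=\frac A{\sqrt\Lambda},\qquad Y_{dd'}=\frac1N\operatorname{tr}M^d(M^{d'})^T,\qquad y_d=\frac1N\sum_{ij}(\hat K^d)_{ij}\le1 .
$$

Let $Z_d$ be independent real Gaussians with variance $d\operatorname{tr}\hat K^d$. Their mean is $\operatorname{tr}\hat K^{d/2}$ for even $d$ and zero for odd $d$.

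**Lemma S1.** *Assume (H2). Fix $D\ge2$ and an integer $u$, and put $\ell=\ln^DN$.*

*(i) Uniformly for $\ln N\le d_1,\dots,d_u\le\ell$, the difference $\mathbb E\prod_l\operatorname{tr}M^{d_l}-\mathbb E\prod_lZ_{d_l}$ is negligible.*

*(ii) Uniformly for $0\le d,d'\le\ell$, the quantity $\mathbb E(Y_{dd'}-\mathbf 1_{d=d'}\,y_d)^2$ is negligible.*

*Proof.* Expand the products as sums over walks, recording both the nodes and the links used. The two walks in $Y_{dd'}$ share their start and their end. Close both with one common *virtual* edge, of weight $J_{ij}=1/N$.

In each case we now have a bounded number of closed walks. Let $H$ be the multigraph of their nodes, links and virtual edges. A *shape* is the family of walks up to relabelling of nodes and links.

*Weight of the links.* A term vanishes unless each link joins the same two nodes whenever it appears. It also vanishes unless every direction in which a link is crossed is used at least twice. A one-way link can be crossed in only one direction.

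Let $h\ge2$ be the number of crossings of an edge, and put $e=\sum(h-2)$. Sum over the distinct links that can realise the edges of $H$. By independence and the moment bound on $\xi$, the total is at most

$$
\left(\frac{C\ell^3}{\sqrt{p\Lambda}}\right)^{e}\prod_{\text{links }ij}\hat K_{ij}\prod_{\text{virtual }ij}J_{ij}
$$

in absolute value. Here we used $h\le3(h-2)$ for $h\ge3$.

Closed walks cross a bridge of $H$ in both directions. So there are no bridges for one-way links, and every bridge has $h\ge4$ for two-way links. The number $b$ of bridges is at most $e/2$.

*Sum over nodes.* Build each component of $H$ from one of its cycles. If an unused edge touches the part already built, there are two cases.

- The edge is a bridge, and so leads to a new node. We add it.
- The edge lies on a cycle. We follow that cycle until it returns to the built part, and add the resulting path, called an *ear*.

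Sum over the node labels in reverse order of construction. By Eq. (S4), an ear costs at most $\delta$ and the initial cycle at most $C\ln^2N$. A bridge costs at most $\kappa/\Lambda$.

A component without a cycle is built from one node, at a cost $N$. It contains no virtual edge, so it occurs only in part (i). All its edges have $h\ge4$, so it contributes at least $\frac12\ln N$ to $e$. Its factor $N$ is therefore absorbed by $C^e$.

Consequently a shape with $n_E$ ears has weight at most $(\ln N)^C\delta^{n_E}\eta^e$, where

$$
\eta=C\ell^3\sqrt{\frac{\max(1,\kappa/\Lambda)}{p\Lambda}}
$$

for two-way links. For one-way links the maximum is replaced by $1$. In both cases $\eta$ is negligible.

*Number of shapes.* Each cycle, ear or bridge is specified by its ends and its length. This gives at most $\ell^{C(n_E+b+1)}$ multigraphs.

On a given $H$, a walk has a choice only at its start, at a node of degree other than two, or when it reverses along an edge. The edges at nodes of degree other than two number $O(n_E+b+1)$. They are crossed $O(n_E+b+1)+e$ times in total. A reversal uses an edge with $h\ge4$, and such edges are crossed at most $2e$ times.

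Recording the times and outcomes of these choices gives at most $\ell^{C(n_E+e+1)}$ shapes. The sum over all shapes with $n_E+e\ge1$ is therefore negligible.

*Remaining shapes.* If $n_E=e=0$, then $H$ is a disjoint union of cycles, and each edge is crossed twice in one direction. Each cycle is run either twice by one walk or once by each of two walks.

A node outside the seed has made at most two of the links in $H$. Requiring these to be distinct changes the total weight by a factor $1-O(\ell/m)$. We may also drop the requirement that the nodes be distinct. Indeed, identifying two nodes creates an ear, so the error is at most $\ell^2(\ln N)^C\delta$.

In part (i), two walks of length $d$ on one cycle then contribute $d\operatorname{tr}\hat K^d$. One walk of length $d$ running twice contributes $\operatorname{tr}\hat K^{d/2}$. Summing over the ways of grouping the walks gives Wick's formula for the $Z_d$.

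In part (ii), each virtual edge lies on its own cycle, which is run once by each of its two walks. This forces $d=d'$ and contributes $y_d$. Applying this to the first and second moments proves the claim. ∎

## S4. LEADING EIGENVALUE

### A. Reduction to the kernel

Take $d=\lfloor\ln^DN\rfloor$. By Lemma S1(ii), with probability tending to one,

$$
(\lambda_{\rm abs}/\sqrt\Lambda)^{2d}\le NY_{dd}\le2N.
$$

Thus $\lambda_{\rm abs}/\sqrt\Lambda\le1+O(\ln^{1-D}N)$ for every $D$.

For the lower bound, put $t=\ln^DN$ with $D\ge2$, and

$$
F=\sum_{t/2\le d\le2t}e^{-t}\frac{t^d}{d!}\operatorname{tr}M^d .
$$

By the upper bound, we may assume that all eigenvalues of $M$ have modulus at most $1+1/t$. Poisson tail bounds then give

$$
|e^{-t}\operatorname{tr}e^{tM}-F|\le CNe^{-ct}.
$$

Replace each $\operatorname{tr}M^d$ in $F$ by $Z_d$. The result is Gaussian, with mean and variance at most a power of $\ln N$. Its variance is at least $c$. To see this, keep a single even $d$ within $2$ of $t$, and use $\operatorname{tr}\hat K^d\ge1$.

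By Lemma S1(i), applied with a larger $D$, the variable $F$ converges in moments to a standard Gaussian after the same centring and scaling. Hence $|F|\ge2/\ln N$ with probability tending to one. On that event,

$$
\frac1{\ln N}\le e^{-t}|\operatorname{tr}e^{tM}|\le N\exp\bigl[t(\lambda_{\rm Re}/\sqrt\Lambda-1)\bigr].
$$

So $\lambda_{\rm Re}/\sqrt\Lambda\ge1-2\ln^{1-D}N$. Since $\lambda_{\rm Re}\le\lambda_{\rm abs}$, Eq. (S2) shows that it remains only to compute $\|\mathcal K_L\|$.

### B. Solving the eigenvalue problem

For a function $v$, define

$$
y(x)=(1-\chi)\,x^{\chi-1}\!\int_0^x\! x'^{-\chi}v\,dx',\qquad z(x)=(1-\chi)\,x^{-\chi}\!\int_x^1\! x'^{\chi-1}v\,dx'.
$$

Then $z(1)=0$ and

$$
\mathcal Kv=\tfrac12\sigma^2(y+z),\qquad x\frac{dy}{dx}=(1-\chi)(v-y),\qquad x\frac{dz}{dx}=-\chi z-(1-\chi)v. \tag{S5}
$$

The seed block alone has norm $\sigma^2$, so $\|\mathcal K_L\|>\sigma^2$. Suppose that $\mathcal K_Lv=(\sigma^2/\nu)v$ with $0<\nu<1$. On the seed, $v$ equals the constant $y(x_0)$, and the eigenvalue equation reads

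$$
z(x_0)=\frac{2(1-\chi)(1-\nu)}\nu\,y(x_0).
$$

Outside the seed, $v=\nu(y+z)/2$. With $\gamma=(1-\chi)\nu/2$, the vector $\sqrt x\,(y,z)$ therefore evolves in $\ln x$ with the constant matrix

$$
\begin{pmatrix}\gamma-\beta&\gamma\\-\gamma&\beta-\gamma\end{pmatrix},
$$

whose square is $-\omega^2I$. The condition $z(1)=0$ becomes

$$
z(x_0)\cos\omega L+\frac{\sin\omega L}\omega\bigl[(\beta-\gamma)z(x_0)-\gamma y(x_0)\bigr]=0 .
$$

This is Eq. (3). Conversely, each root gives an eigenfunction. The smallest root gives the norm, which proves Theorem 1. ∎

### C. Proof of Corollary 3

By Chernoff's bound, $k_i/p=(1+o(1))\sum_jK_{ij}/\sigma^2$ for all $i$. Hence $\sigma^4(1+s^2)\sim\|\mathcal K_L1\|^2$. Moreover,

$$
\mathcal K1=\frac{\sigma^2}2\Bigl[1+\frac{1-\chi}\chi\,(x^{-\chi}-1)\Bigr], \tag{S6}
$$

which is understood as a limit when $\chi=0$.

(a) For $\tau>3$, Eq. (S6) gives $s^2\to1/[4(1-2\chi)]$, so $\sigma^2(1+4s^2)\to R^2$.

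The right side of Eq. (3) increases with $\nu$. At $\nu=\sigma^2/R^2$ it equals $-\beta/[4(1-\chi)]<0$. The left side is positive up to that value of $\nu$, so no root lies below it. For large $L$, the first root therefore has $\omega L=\pi-O(\omega)$. Since $\sigma^2/\nu=R^2/(1+\omega^2/\beta^2)$, Eq. (6) follows.

(b) For $\tau=3$, Eq. (3) gives $1/\nu=1+L/4$. Also $\|\mathcal K_L1\|^2=\sigma^4(1+L/4)$.

(c) For $\tau<3$ we have $\mathcal K_L1\asymp\max(x,x_0)^{-\chi}$, which gives the order of $s^2$.

By Section S2, $\nu=O(e^{-|\beta|L})$. Here $\omega$ is imaginary, and

$$
|\omega|=|\beta|+\gamma-\frac{\gamma^2}{2|\beta|}+O(\nu^3).
$$

Subtracting $|\omega|$ from both sides of Eq. (3) gives $2|\beta|e^{-2|\beta|L}\sim\chi^2\nu^2/(8|\beta|)$. This is Eq. (7). ∎

## S5. THE SELF-CONSISTENT EQUATION

Write $q=r^2<R^2$, and put

$$
v=f(\varphi):=\frac\varphi{q+\varphi^2},\qquad g=v\varphi .
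$$

Then $qv^2=g(1-g)$.

For a positive solution, $v\le1/(2r)$, and so $c\le\varphi\le Cx^{-\chi}(1-\ln x)$. Equation (S5) gives

$$
-\frac{d\ln\varphi}{d\ln x}=\frac{(1-\chi)y+\chi z}{y+z}\in[0,1]. \tag{S7}
$$

Thus $\ln\varphi$ and $\ln v$ are 1-Lipschitz functions of $\ln x$. In particular, all the logarithms below are integrable.

### A. Existence and uniqueness

The norm of $\mathcal K$ restricted to $[\epsilon,1]$ increases to $R^2$ as $\epsilon\to0$. Choose $\epsilon$ so that it exceeds $q$. Let $\underline v$ be a small multiple of the positive eigenfunction of this restriction, extended by zero. Then

$$
f(\mathcal K\underline v)\ge\underline v,\qquad f\bigl(\mathcal K1/(2r)\bigr)\ge\underline v .
$$

Since $f$ is unimodal, the map $v\mapsto f(\mathcal Kv)$ preserves the set $\{\underline v\le v\le1/(2r)\}$. On this set it is continuous and compact in $L^1$, because the kernel is integrable. Schauder's theorem gives a positive solution.

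Given two solutions, put $F_l(x,x')=v_l(x)\mathcal K(x,x')v_l(x')$ for $l=1,2$. Both marginals of $F_l$ equal $g_l$, so

$$
\iint(F_1-F_2)\ln\frac{F_1}{F_2}=\int(g_1-g_2)\Bigl[\ln\frac{g_1}{g_2}+\ln\frac{1-g_1}{1-g_2}\Bigr].
$$

By the log-sum inequality, the left side is at least $\int(g_1-g_2)\ln(g_1/g_2)$. The remaining term on the right is negative unless $g_1=g_2$. This proves uniqueness.

The same $\underline v$ works for all nearby $q$. Compactness and uniqueness then show that the solution depends continuously on $q$ in $L^1$.

### B. Proof of Theorem 4

We estimate $\int g$, the right side of Eq. (5). Put $t=-\ln x$ and $\psi=\sqrt x\,\varphi$, and let a dot denote $d/dt$. Equation (S5) gives

$$
\ddot\psi=(Q-\omega^2)\psi,\qquad Q=(\beta^2+\omega^2)g,\qquad \varrho:=\frac{\dot\psi}\psi=\beta\,\frac{y-z}{y+z}.
$$

Hence $|\varrho|\le\beta$, $\varrho(0)=\beta$ and $\dot\varrho=Q-\omega^2-\varrho^2$.

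The function $y$ is bounded and $z$ increases with $t$. If $z$ were bounded, then $v$ would be bounded below, which would force $z\to\infty$. So $z\to\infty$ and $\varrho\to-\beta$. Let $t_*$ be the first time at which $\varrho=-\beta/2$. We take $\omega$ to be small.

*First, $\varphi(t_*)\asymp1$.* Since $\dot\varrho(t_*)\le0$, we have $g(t_*)\le1/2$.

Suppose that $g\le1/16$ on $[t_*,t_*+8/\beta]$. Then $\dot\varrho\le-\beta^2/8$ on this interval, and $\varrho$ falls below $-\beta$, which is impossible. By Eq. (S7), $g$ grows at most like $e^{2t}$. Therefore $g(t_*)\ge c$.

*Next we follow $\psi$ on $[0,t_*]$.* There $d\ln\varphi/dt=\frac12+\varrho\ge\frac14$, so

$$
Q(t)\le Ce^{-(t_*-t)/2}.
$$

Write $\psi=\mathcal A\sin\vartheta$ and $\dot\psi=\omega\mathcal A\cos\vartheta$, with $0<\vartheta<\pi$. Then

$$
\dot\vartheta=\omega-\frac Q\omega\sin^2\vartheta,\qquad \frac{d\ln\mathcal A}{dt}=\frac Q\omega\sin\vartheta\cos\vartheta .
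$$

Both $\vartheta(0)$ and $\pi-\vartheta(t_*)$ are of order $\omega$. Since $\dot\vartheta\le\omega$, we have $\sin\vartheta(t)\le\omega(C+t_*-t)$. The two terms containing $Q$ therefore have integrals $O(\omega)$ and $O(1)$ respectively. It follows that, on $[0,t_*]$,

$$
\vartheta(t)=\omega t+O(\omega),\qquad t_*=\frac\pi\omega+O(1),\qquad \mathcal A\asymp\frac{\psi(t_*)}\omega\asymp\frac{e^{-t_*/2}}\omega .
$$

Finally, $\int_0^1g\,dx=\int_0^\infty e^{-t}g\,dt$. The part with $t\le t_*$ is comparable to

$$
\int_0^{t_*}\psi^2\,dt\asymp\omega^{-3}e^{-t_*}.
$$

The remainder is at most $e^{-t_*}$. This gives Eq. (8). ∎

## S6. EIGENVALUE DISTRIBUTION IN THE BULK REGION

### A. Reduction to a permanent

We use three known results.

**Han and Song** ([8], Theorem 1.4 and the remark on non-identical entries). Let a matrix have independent entries $\sqrt{S_{ij}}\,\xi_{ij}$, where the $\xi_{ij}$ are centred with variance one. Assume that they are uniformly square integrable, and that

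$$
\sup_{N,i,j}\int_0^\epsilon\sup_w\mathbb P(|\xi_{ij}-w|\le u)\,\frac{du}u\to0\qquad(\epsilon\to0).
$$

Suppose that $\max S_{ij}\to0$, that $N^{-1}\sum S_{ij}$ is bounded, and that

$$
H_N(q):=\frac1N\ln\operatorname{per}(S+qI)\to H(q)\qquad\text{for all }q>0 .
$$

Then the eigenvalue distribution converges weakly in probability to a rotation-invariant law. This law gives the disc of radius $\sqrt q$ the mass $qH'_+(q)$.

**Gurvits** [20]. If $T$ is non-negative and $P$ is doubly stochastic, then

$$
\ln\operatorname{per}T\ge\sum_{ij}\Bigl[P_{ij}\ln\frac{T_{ij}}{P_{ij}}+(1-P_{ij})\ln(1-P_{ij})\Bigr].
$$

**Hoffman** [21]. A circulation is a matrix in which each row sum equals the corresponding column sum. Given $F^-\le F^+$, a circulation between them exists if $F^-(U,U^c)\le F^+(U^c,U)$ for every set $U$. Here $F(U,U')$ is the sum of the entries over $U\times U'$.

Condition on the network and on the directions of its links, and let $S_{ij}$ be the conditional variance of $a_{ij}$. Thus $\mathbb ES=K$.

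The normalised entries are independent normalised sums of copies of $\xi$. They have bounded fourth moments, and they satisfy the small-ball condition by Lemma 2.2 of Ref. [8]. With probability tending to one, every pair of nodes has $O(\ln N)$ links, so $\max S_{ij}\to0$. Also $N^{-1}\sum S_{ij}=\sigma^2$.

We now show that, for $q<R^2$ and in probability,

$$
H_N(q)\to H(q):=\int_0^1\bigl[\ln(q+\varphi^2)-g\bigr]\,dx. \tag{S8}
$$

### B. Upper bound

Links are independent, and each joins one pair of nodes. So the expectation of a product of entries of $S$ from distinct pairs is at most the product of the expectations.

For one-way links this remains true if both $S_{ij}$ and $S_{ji}$ appear. For two-way links, such a transposition produces an additional term $\sigma^2K_{ij}/p$. Comparing this term with two fixed points gives

$$
\mathbb E\operatorname{per}(S+qI)\le\operatorname{per}(K+qI)\prod_{i<j}\Bigl(1+\frac{\sigma^2K_{ij}}{pq^2}\Bigr)=e^{o(N)}\operatorname{per}(K+qI).
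$$

Partition the nodes into blocks of sizes $N_b$, and let $\bar K\ge K$ be constant on pairs of blocks. Let $\tilde v$ and $\tilde\varphi$ be positive and constant on blocks, with $\bar K\tilde v\le\tilde\varphi$. Put $w=\tilde\varphi/\tilde v$.

The matrix $\Pi_{ij}=\bar K_{ij}\tilde v_j/\tilde\varphi_i$ is substochastic. For a set $U$ of nodes, $\operatorname{per}\Pi_{UU}$ is the probability that independent choices from the rows in $U$ cover $U$ exactly. Given its block, each choice is uniform. Hence

$$
\operatorname{per}K_{UU}\le\prod_bw_b^{\,n_b}\,\frac{n_b!}{N_b^{\,n_b}},
$$

where $n_b$ is the number of nodes of $U$ in block $b$. Multiplying by $q^{N-|U|}$ and summing over $U$ yields

$$
\operatorname{per}(K+qI)\le\prod_b\frac{N_b!}{N_b^{N_b}}\,w_b^{N_b}\,e^{qN_b/w_b}. \tag{S9}
$$

Take the seed as one block. Divide the other nodes into $O(\epsilon^{-1}\ln N)$ intervals whose endpoints have ratio at most $1+\epsilon$.

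On the seed, choose $\tilde v=x_0$ and $\tilde\varphi=C/x_0$. The seed then adds $o(1)$ to the other entries of $\bar K\tilde v$. It adds $O(n_0L)=o(N)$ to the logarithm of the bound (S9).

On the other blocks, Eqs. (S1) and (S7) allow us to choose $\tilde v$ and $\tilde\varphi$ within a factor $1+O(\epsilon)$ of $v$ and $\varphi$. There $w=(1+O(\epsilon))(q+\varphi^2)$.

Stirling's formula and Markov's inequality now give $H_N(q)\le H(q)+O(\epsilon)$ with probability tending to one.

### C. Lower bound

As in Ref. [8], we use the self-consistent solution to choose the weights in Gurvits' inequality. Fix $\epsilon>0$ and restrict to the nodes $V=\{i>\epsilon N\}$. With $v_i=v(i/N)$, put

$$
F_{ij}=v_iS_{ij}v_j,\qquad \bar F_{ij}=v_iK_{ij}v_j .
$$

The matrix $\bar F$ is symmetric, with off-diagonal entries of order $1/N$.

The difference $F-\bar F$ is a sum of independent centred matrices of norm $O(1/m)$, with total variance $O(1/m)$. By the scalar and matrix Bernstein inequalities [22], its norm and all its row and column sums are $o(1)$ with probability tending to one.

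Let $U\subset V$ with $|U|\le|V|/2$. Writing $F(U,V\setminus U)=F(U,V)-F(U,U)$, we obtain

$$
F(U,V\setminus U)=\bar F(U,V\setminus U)+o(|U|),\qquad \bar F(U,V\setminus U)\ge c|U| .
$$

The same holds for the reverse cut. Hoffman's theorem therefore gives a circulation $\tilde F$ with $\tilde F_{ij}=(1+o(1))F_{ij}$.

Its row sums approach

$$
g_\epsilon(x)=v(x)\int_\epsilon^1\mathcal K(x,x')v(x')\,dx'\le g(x),
$$

which is bounded away from one on $[\epsilon,1]$. We can thus complete $\tilde F$ to a doubly stochastic $N\times N$ matrix by adding diagonal entries.

Apply Gurvits' inequality to $S+q'I$, for any $q'>0$. Off the diagonal, use $(1-P_{ij})\ln(1-P_{ij})\ge-P_{ij}$. Letting $N\to\infty$ and then $\epsilon\to0$ bounds $H_N(q')$ from below, in probability, by

$$
\int\Bigl[-2g\ln v-g+(1-g)\ln\frac{q'}{1-g}+g\ln g\Bigr]
=H(q)+\Bigl(1-\int g\Bigr)\ln\frac{q'}q . \tag{S10}
$$

Here we used $qv^2=g(1-g)$. Taking $q'=q$ proves Eq. (S8).

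### D. Conclusion

By Eq. (S10), $1-\int g$ is a subgradient of $H$ as a function of $\ln q$. It is continuous in $q$, so it is the derivative.

If $R<\infty$, Section S5 B and dominated convergence give $H(q)-\ln q\to0$ as $q\uparrow R^2$. The function $H_N(q)-\ln q$ is non-negative and decreasing. Hence $H_N(q)\to\ln q$ for $q\ge R^2$.

Every subsequence has a further subsequence along which these limits hold almost surely for all rational $q$. By monotonicity and continuity, they then hold for all $q$. Applying the Han–Song criterion conditionally proves Theorem 2. ∎

## S7. STATIONARY FLUCTUATIONS

We prove Theorem 5. Expanding the stationary covariance $\int_0^\infty e^{t(A-I)}e^{t(A^T-I)}dt$ gives

$$
V_N=\sum_{d,d'\ge0}\binom{d+d'}d\,2^{-d-d'-1}\Lambda^{(d+d')/2}\,Y_{dd'} .
$$

Take $\ell=\lfloor\ln^2N\rfloor$. By Lemma S1(ii), with probability tending to one, $Y_{dd}\le2$ for all $d\le\ell$. For $d>\ell$, submultiplicativity then gives $Y_{dd}\le(2N)^{2d/\ell}$. Since $|Y_{dd'}|^2\le Y_{dd}Y_{d'd'}$ and $\Lambda\to R^2<1$, we may pass to the limit term by term.

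The operator $\mathcal K$ is bounded and $P_L\to I$ strongly. Hence $\Lambda^dy_d\to\langle1,\mathcal K^d1\rangle$. We also have

$$
\frac1{2\pi}\int_{-\infty}^\infty(1+\Omega^2)^{-d-1}d\Omega=\binom{2d}d2^{-2d-1}.
$$

This proves the limit in Eq. (9), with $\mathcal X(q)=\langle1,(q-\mathcal K)^{-1}1\rangle$.

To evaluate this, let $\chi>0$, and put $\Delta=\sqrt{1-R^2/q}$ and $\zeta=\frac12-\beta\Delta$. Then $x^{-\zeta}\in L^2$. Direct integration gives

$$
(q-\mathcal K)\,x^{-\zeta}=\frac{q(1+\Delta)}2\,x^{-\chi},\qquad
(q-\mathcal K)\,1=q+\frac{\sigma^2\beta}\chi-\frac{\sigma^2(1-\chi)}{2\chi}\,x^{-\chi}.
$$

Apply $(q-\mathcal K)^{-1}$ to the second identity, use the first, and integrate over $x$. With $\sigma^2(1-\chi)=q\beta(1-\Delta^2)$, the result is

$$
\mathcal X(q)=\frac{(1-\chi)^2}{q\,(\frac12+\beta\Delta)^2}.
$$

The case $\chi=0$ follows because $\mathcal K$ depends continuously on $\chi$ in operator norm. Finally, $\mathcal X(q)\le4(1-\chi)^2/q$ gives the stated bound. ∎
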